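\documentclass{ifacconf}

\usepackage{natbib}
\usepackage{amsmath,amssymb}

\newcommand{\Ltwoe}{\boldsymbol{\rm L}_{2e}}

\begin{document}
\begin{frontmatter}

\title{On a short proof of output consensus in heterogeneous networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This note revisits a theorem of Su, Su and Khong on non-identical systems under linear diffusive coupling over a connected undirected graph. Each adjacent pair is assumed to obey an output-feedback passivity inequality, with index at least $\gamma_m$. The theorem bounds the disagreement of the outputs by that of the external inputs when $\gamma_m+\alpha\lambda_2>0$, where $\alpha$ is the smallest coupling weight and $\lambda_2$ is the algebraic connectivity. We prove it in full by completing one square and applying the triangle inequality. For $-\alpha\lambda_2<\gamma_m\le\alpha\lambda_2$, the proof gives the gain $1/(\gamma_m+\alpha\lambda_2)$, which is the best possible in terms of these three parameters.
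\end{abstract}

\end{frontmatter}

\section{Introduction}
Passivity allows consensus in a network to be deduced from input-output properties of its subsystems, without a detailed model of their dynamics. See \cite{chopra2006} for passive agents and \cite{burger2015} for incrementally passive ones.

A shortage of passivity can often be offset by strong coupling. This was shown for cyclic biochemical oscillators in \cite{stan2007}. For identical incrementally output-feedback passive operators, \cite{scardovi2010} bounded the disagreement of the outputs by that of the external inputs. For identical state-space systems with adaptive controllers, \cite{kim2015} summed pairwise dissipation inequalities with the coupling weights and then diagonalised the weighted Laplacian.

\cite{su2024} extended the input-output bound to non-identical systems, using an index attached to each adjacent pair. Their proof factors the incidence matrix through a spanning tree. It then shows that a reduced matrix is positive definite, by a singular value decomposition and an inequality for the singular values of a product, and ends with Young's inequality. Later work treats nonlinear couplings \citep{su2025} and locally verifiable conditions \citep{su2026}, and views diffusive coupling as a quadratic constraint \citep{proskurnikov2026}.

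This note makes two contributions. 1) The theorem of \cite{su2024} is proved under its original hypotheses by a short argument whose only spectral ingredient is the Rayleigh bound for the unweighted Laplacian. 2) The argument gives an explicit gain that involves neither a spanning tree nor the largest coupling weight.

The tools are classical. The weighted sum over edges is the one used in \cite{kim2015} and \cite{su2024}. Adding a multiple of the output to the input is a loop transformation, and $4a^Tb\le|a+b|^2$ is the usual passage from passivity to small gain \citep{desoer1975,vanderschaft2000}. The simplification comes from applying this inequality to the coupling signal and the transformed input, whose sum contains no coupling term.

\section{Preliminaries}
\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm, $\mathbf{1}_n$ for the vector of $n$ ones, and ${\rm col}(\cdot)$ for stacking into a column. The space $\Ltwoe$ consists of the signals on $[0,\infty)$ that are square integrable on every bounded interval. For $x,y\in\Ltwoe$ and $T\ge0$, set $\langle x,y\rangle_T:=\int_0^T x^T(t)y(t)\,dt$ and $\|x\|_T:=\langle x,x\rangle_T^{1/2}$.

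\subsection{Graph Theory}
Throughout, $\mathcal{G}=(\mathcal{N},\mathcal{E})$ is a connected undirected graph on $\mathcal{N}=\{1,\dots,n\}$, $n\ge2$, and $\mathcal{N}_i$ is the set of neighbours of node $i$. Each edge is listed in $\mathcal{E}$ once, as an arbitrarily oriented pair $(i,j)$. The incidence matrix $D$ is the matrix for which $D^Tx$ has the entries $x_i-x_j$, $(i,j)\in\mathcal{E}$. In particular, $D^T\mathbf{1}_n=0$.

The Laplacian $L=DD^T$ is positive semi-definite, and $\mathbf{1}_n$ spans its kernel. Its second smallest eigenvalue $\lambda_2$ is therefore positive and obeys the Rayleigh bound \citep{fiedler1973}
\begin{equation}\label{eq:rayleigh}
\lambda_2|x|^2\le|D^Tx|^2\quad\text{whenever }\mathbf{1}_n^Tx=0.
\end{equation}

\subsection{Passivity}
The following notion is taken from \cite{scardovi2010}, with an offset $\beta$ as in \cite{su2024}.
\begin{defn}
Let $\gamma\in\mathbb{R}$. A causal operator $H$ on $\Ltwoe$ is $\gamma$-incrementally output-feedback passive (OFP) if, for some $\beta\in\mathbb{R}$,
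\[
\langle Hu-Hv,u-v\rangle_T\ge\gamma\|Hu-Hv\|_T^2+\beta
\]
for all $u,v\in\Ltwoe$ and $T\ge0$.
\end{defn}

\subsection*{Problem Formulation}
Node $i$ carries an operator $H_i:\Ltwoe\to\Ltwoe$ and receives an external input $w_i$. The network equations are
\begin{align}
y_i&=H_iu_i,\qquad u_i=w_i-v_i,\label{eq:model}\\
v_i&=\sum_{j\in\mathcal{N}_i}\alpha_{ij}(y_i-y_j),\label{eq:coupling}
\end{align}
with weights $\alpha_{ij}=\alpha_{ji}>0$. Put $Y:={\rm col}(y_1,\dots,y_n)$, and form $U$, $V$ and $W$ likewise. If $\Psi$ is the diagonal matrix of the edge weights, then
\begin{equation}\label{eq:vector}
U+V=W,\qquad V=D\Psi D^TY,\qquad \mathbf{1}_n^TV=0.
\end{equation}
We seek constants $\rho>0$ and $\varepsilon\ge0$ such that, for every $W\in\Ltwoe$, every solution of \eqref{eq:model}--\eqref{eq:coupling} in $\Ltwoe$ satisfies
\begin{equation}\label{eq:aim}
\|D^TY\|_T\le\rho\|D^TW\|_T+\varepsilon,\quad\forall T\ge0.
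\end{equation}

\section{Main Result}
The hypothesis on the subsystems is that of \cite{su2024}.
\begin{assum}\label{assump}
For each $(i,j)\in\mathcal{E}$ there are constants $\gamma_{ij},\beta_{ij}\in\mathbb{R}$ such that
\[
\langle H_iu-H_jv,u-v\rangle_T\ge\gamma_{ij}\|H_iu-H_jv\|_T^2+\beta_{ij}
\]
for all $u,v\in\Ltwoe$ and $T\ge0$.
\end{assum}

\begin{rem}
The assumption is unaffected by the orientation of the edges. As in the original proof, the constants are understood not to depend on $T$.
\end{rem}

One supporting lemma is needed.

\begin{lem}\label{lem:square}
If $v,x\in\mathbb{R}^n$ and $\mathbf{1}_n^Tv=0$, then
\[
4\lambda_2\,v^Tx\le|D^T(v+x)|^2.
\]
\end{lem}
\begin{pf}
Adding a multiple of $\mathbf{1}_n$ to $x$ changes neither side, so we may assume $\mathbf{1}_n^Tx=0$. Then $|v-x|^2\ge0$ and \eqref{eq:rayleigh} give $4\lambda_2v^Tx\le\lambda_2|v+x|^2\le|D^T(v+x)|^2$. \hfill$\qed$
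\end{pf}

For identical incrementally OFP systems, the consensus condition below goes back to \cite{scardovi2010}. In the stated generality it is the main theorem of \cite{su2024}, to which we add the constants \eqref{eq:constants}.

\begin{thm}\label{thm:main}
Let the network \eqref{eq:model}--\eqref{eq:coupling} satisfy Assumption~\ref{assump}, and write $\gamma_m:=\min_{\mathcal{E}}\gamma_{ij}$, $\alpha:=\min_{\mathcal{E}}\alpha_{ij}$ and $\bar\beta:=\sum_{\mathcal{E}}\alpha_{ij}\beta_{ij}$. If $\gamma_m+\alpha\lambda_2>0$, then \eqref{eq:aim} holds with
\begin{equation}\label{eq:constants}
\rho=\frac{1}{\alpha\lambda_2+\min\{\gamma_m,\alpha\lambda_2\}},\qquad
\varepsilon=2\rho\sqrt{\lambda_2|\bar\beta|}.
\end{equation}
\end{thm}

\begin{pf}
Let $c:=\max\{\alpha\lambda_2-\gamma_m,0\}$, so that $\gamma_{ij}+c\ge\alpha\lambda_2$ on every edge. By \eqref{eq:vector} and Assumption~\ref{assump},
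\begin{align}
&\langle V,U+cY\rangle_T\nonumber\\
&\quad=\sum_{(i,j)\in\mathcal{E}}\alpha_{ij}\big(\langle y_i-y_j,u_i-u_j\rangle_T+c\|y_i-y_j\|_T^2\big)\nonumber\\
&\quad\ge\alpha^2\lambda_2\|D^TY\|_T^2+\bar\beta.\label{eq:sum}
\end{align}
Apply Lemma~\ref{lem:square} to $v=V(t)$ and $x=U(t)+cY(t)$, whose sum is $W(t)+cY(t)$, and integrate over $[0,T]$. Together with \eqref{eq:sum}, this gives
\[
4\alpha^2\lambda_2^2\|D^TY\|_T^2\le\|D^T(W+cY)\|_T^2+4\lambda_2|\bar\beta|.
\]
Taking square roots and using the triangle inequality,
\[
(2\alpha\lambda_2-c)\|D^TY\|_T\le\|D^TW\|_T+2\sqrt{\lambda_2|\bar\beta|}.
\]
The factor on the left equals $\alpha\lambda_2+\min\{\gamma_m,\alpha\lambda_2\}$, which is positive by hypothesis. \hfill$\qed$
\end{pf}

\begin{rem}
The original proof can also be shortened by adapting the argument of \citet[proof of Theorem 1]{kim2015} to $K:=D\Psi D^T$. After the sum over edges, that route takes four steps:
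\begin{enumerate}
\item compare the eigenvalues of $K$ with those of $\alpha L$;
\item diagonalise $K$ to get $K^2\succcurlyeq\alpha\lambda_2K$;
\item estimate the cross term $\langle KY,W\rangle_T$ and solve the resulting quadratic inequality;
\item convert weighted norms to unweighted ones, which brings in the largest weight.
\end{enumerate}
Lemma~\ref{lem:square} and the triangle inequality replace all four. Once \eqref{eq:sum} is known, the only property of the coupling law that is used is $\mathbf{1}_n^TV=0$. This comparison does not cover the proofs in \cite{su2025} and \cite{proskurnikov2026}, whose full texts were not consulted.
\end{rem}

\begin{rem}
The following example shows how tight Theorem~\ref{thm:main} is. On any connected $\mathcal{G}$, let every weight be $\alpha$, and let every $H_i$ be given by $\dot y=-\gamma y+u$, $y(0)=0$. The signal $e:=H_iu-H_jv$ satisfies
\[
\langle e,u-v\rangle_T=\tfrac12e(T)^2+\gamma\|e\|_T^2,
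\]
so Assumption~\ref{assump} holds with $\gamma_{ij}=\gamma$ and $\beta_{ij}=0$, as observed in \cite{scardovi2010}. Take the constant input $W=\xi$, where $L\xi=\lambda_2\xi$ and $\xi\ne0$. Then $Y=\eta\xi$, where
\[
\dot\eta=-(\gamma+\alpha\lambda_2)\eta+1,\qquad\eta(0)=0.
\]
As $T\to\infty$, we have $\|D^TW\|_T\to\infty$, and the ratio
\[
\frac{\|D^TY\|_T}{\|D^TW\|_T}=\Big(\frac1T\int_0^T\eta(t)^2\,dt\Big)^{1/2}
\]
tends to $1/(\gamma+\alpha\lambda_2)$ if $\gamma+\alpha\lambda_2>0$, and to infinity otherwise. Hence \eqref{eq:aim} can fail when $\gamma_m+\alpha\lambda_2\le0$. Moreover, for $-\alpha\lambda_2<\gamma_m\le\alpha\lambda_2$, no gain smaller than that in \eqref{eq:constants} is valid for all networks with the given $\mathcal{G}$, $\alpha$ and $\gamma_m$.
\end{rem}

\section{Conclusion}
The consensus theorem of \cite{su2024} follows from a weighted sum over edges, one completed square with the Rayleigh bound, and the triangle inequality. The resulting gain depends only on $\gamma_m$, $\alpha$ and $\lambda_2$, and it is the best such gain when $-\alpha\lambda_2<\gamma_m\le\alpha\lambda_2$.

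\end{document}
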